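# SEX AND THE REBALANCING PREMIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asexual population holds a portfolio of genotypes, whereas a sexual population rebalances its portfolio in every generation. We compute what the rebalancing is worth. The population is finite, the genome is long, and log viability is a stationary Gaussian landscape with epistasis of any finite order, autocorrelation of any finite range, and arbitrary variance. No genotype is better than another in the long run. We prove that the sexual growth rate is an explicit weighted sum of the autocovariances of the standing additive and epistatic variation. At mutation rates slightly above the reciprocal of the population size, sex outgrows the best genotype in hindsight by at least one sixth of the epistatic variance, however the environment fluctuates. An asexual population of subexponential size earns no such premium at any mutation rate, once mutation carries its usual cost. This gives an exact condition under which sex repays the twofold cost of males.

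**Keywords:** Evolution of Sex, Portfolio Growth, Epistasis, Pedigrees

## 1. INTRODUCTION

Picture a market in which every stock has the same long-run growth rate. An investor who buys and holds earns that rate, even if she is told in advance which stock will do best. An investor who keeps spreading her wealth over many stocks earns more, because averaging damps the fluctuations that erode compound growth (Fernholz and Shay (1982), Cover (1991)). Call the difference the rebalancing premium.

Edhan, Hellman, and Sherill-Rofe (2015, 2017) proposed comparing sexual and asexual reproduction as investment strategies in a changing environment, building on the link between selection and no-regret learning (Chastain et al. (2014), Meir and Parkes (2015)). Their thesis is that sex wins in finite populations because it keeps drawing new samples from genotype space. Their benchmark for both strategies is a single genotype, chosen in hindsight. This leaves open how large the advantage of sex is, and whether it can cover the cost of males.

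A single genotype is the benchmark for buying and holding, and a strategy that rebalances may beat it. It is not obvious that sex can do so for long. Recombination does not restore allele frequencies, and it only partly undoes the associations that selection builds. Strong epistatic selection can also condense a recombining population into a few clones (Neher and Shraiman (2009)). A long-run result must therefore control the population from whatever state chance has left it in.

We obtain this control for a broad class of random environments. Theorem 1 expresses the growth rate of a finite sexual population in terms of its standing variation, at every small mutation rate and from every initial state. Theorem 2 locates the mutation rate above which the full premium is earned forever. Proposition 2 shows that this premium is positive whenever there is any epistasis. Theorem 3 shows that asexual populations fail to earn it, and Theorem 4 sets it against the twofold cost.

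The idea that sex hedges bets is old (Roughgarden (1991); see Li, Lehtonen, and Kokko (2017) for a critical assessment). Fluctuating epistasis has been analysed mainly at few loci or under weak selection (Sasaki and Iwasa (1987), Barton (1995), Gandon and Otto (2007)). In those infinite populations, high recombination is favoured only by rather rapid fluctuations. Broader advantages appear in quantitative-trait calculations (Charlesworth (1993)) and in simulations on changing rugged landscapes (Nowak et al. (2014)). Lewis-Pye and Montalbán (2015) prove an advantage for sex in an infinite population, without epistasis and with linkage equilibrium imposed. We know of no earlier theorem giving the long-run growth rate of a finite two-parent population under strong epistatic selection.

The weights in our formula are familiar from the approximate theory of selection response (Griffing (1960)). We show that they remain exact at any total strength of selection and over unlimited time. The long-genome regime is that of the infinitesimal model, which Barton, Etheridge, and Véber (2017) justify conditionally on the pedigree. Our main task is to control the pedigree itself, which selection shapes. The resulting bound on kinship agrees with the predictions of Robertson (1961) and Weissman and Barton (2012).

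All proofs are in the Appendix.

## 2. PRELIMINARIES

**2.1. Genotypes and Environments.** There are $\ell$ haploid loci with two alleles each. Genotypes are unit vectors in $\Gamma=\{\pm\ell^{-1/2}\}^\ell$. The *overlap* $x\cdot y$ is one minus twice the fraction of loci at which $x$ and $y$ differ.

**Definition 1.** Fix integers $P,m\ge1$ and real numbers $a_{p,k}$ for $1\le p\le P$, $0\le k\le m$. Let $W_{p,\tau}\in(\mathbb R^\ell)^{\otimes p}$, $\tau\ge -m$, be independent tensors with independent standard normal entries. For $x\in\mathbb R^\ell$ put

$$H_t(x)=\sum_{p=1}^P\sum_{k=0}^m a_{p,k}\langle W_{p,t-k},x^{\otimes p}\rangle .$$

The *viability* of $x\in\Gamma$ at time $t$ is $e^{H_t(x)}$. ♦

With $a_{p,k}=0$ for $k>m$, the covariance is

$$\mathbb E H_t(x)H_{t+k}(y)=\xi_k(x\cdot y),\qquad \xi_k(q)=\sum_p\gamma_p(k)q^p,\qquad \gamma_p(k)=\sum_j a_{p,j}a_{p,j+|k|}.$$

These are time-dependent versions of the standard isotropic random landscapes (Stadler and Happel (1999)). The term $p=1$ is additive and the others are epistatic. By the Fejér–Riesz theorem, each $\gamma_p$ can be any autocovariance function of finite range.

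The effect of one locus is small, but the variance $\xi_0(1)$ of log viability is arbitrary. Dividing viabilities by their maximum at each time would turn them into probabilities without changing any comparison below.

**2.2. Populations and Growth Rates.** Generation $t$ consists of $N\ge2$ individuals with genotypes $x^t_1,\dots,x^t_N$. Generation $0$ is independent of the environment and otherwise arbitrary. Put

$$\bar v^t=\frac1N\sum_i e^{H_t(x_i^t)},\qquad \pi_i^t=\frac{e^{H_t(x_i^t)}}{N\bar v^t}.$$

Under *sexual* reproduction, each of the $N$ children draws two parents independently from $\pi^t$ and takes each locus from one of them by an independent fair coin. Under *asexual* reproduction, it draws one parent and copies it. In both cases each allele then mutates independently with probability $\mu\in[0,1/2]$.

**Proposition 1.** *Under either mode of reproduction, $T^{-1}\sum_{t<T}\ln\bar v^t$ converges almost surely and in mean to a constant. The constant is $0$ if $\mu=0$. Moreover, almost surely,*

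$$\lim_{T\to\infty}\ \max_{x\in\Gamma}\frac1T\sum_{t<T}H_t(x)=0 .$$

We call the constant the *growth rate*, and denote it by $G_S$ for sex and $G_A$ for asex. Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the array $(a_{p,k})$ and on the exponents $\varepsilon,\delta$ where these occur.

**2.3. The Best Genotype in Hindsight.** By Proposition 1, the best of all $2^\ell$ genotypes grows at rate $0$. So does an infinite asexual population that contains them all and does not mutate. Corollary 1 of Edhan, Hellman, and Sherill-Rofe (2015) asserts that an infinite sexual population cannot beat this benchmark. A regret bound limits growth only from below, however, and the assertion can fail in a changing environment.

**Example.** Take an infinite population with two loci, equal initial genotype frequencies and no mutation. In even generations $AB$ and $ab$ have viability $1$, while $Ab$ and $aB$ have viability $1/25$. In odd generations the roles are exchanged. Every genotype has geometric mean viability $1/5$.

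Under sex, allele frequencies stay at $1/2$ by symmetry. Half the zygotes take their two loci from different parents, so each genotype has zygotic frequency at least $1/8$. Mean viability is therefore always at least $1/4$. ♦

## 3. FINITE SEXUALLY REPRODUCING POPULATIONS

**3.1. Standing Variation.** Let $q^t=N^{-2}\sum_{i,j}x_i^t\cdot x_j^t\in[0,1]$ be the mean overlap. It equals $1$ in a monomorphic population and $0$ when all allele frequencies are $1/2$.

**Definition 2.** For $1\le d\le P$ put

$$V_d(k;q)=\sum_{p\ge d}\binom pd(1-q)^dq^{p-d}\gamma_p(k).$$

The *rebalancing premium* at overlap $q$ is

$$\Lambda(q)=\frac12\sum_{d=1}^P\ \sum_{k=-m}^m 2^{(1-d)|k|}\,V_d(k;q).\tag{1}$$

The *full premium* is $\Lambda=\Lambda(0)=\frac12\sum_{p,k}2^{(1-p)|k|}\gamma_p(k)$. ♦

The $V_d$ arise from expanding $H_t$ about the mean genotype. In the language of quantitative genetics, $V_1(0;q)$ is the additive variance in log viability, $V_2(0;q)$ is the additive-by-additive variance, and so on. The $V_d(k;q)$ are the corresponding covariances at lag $k$.

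The terms of (1) with $k=0$ are the gain from diversification. The others are the gain or loss from having been selected $|k|$ generations ago. They are discounted in each generation by $2^{1-d}$, the probability that $d$ given loci come from the same parent.

**3.2. The Growth Rate of Sex.** In this section we assume that the genome is long:

$$\ell\ge N^{2P+20}.\tag{2}$$

We have not tried to optimise this exponent or those below.

**Theorem 1.** *Assume (2). For every mutation rate, every initial population and every $t\ge N+m$, a sexual population satisfies*

$$\big|\mathbb E\ln\bar v^t-\mathbb E\Lambda(q^{t-m})\big|\le C\big(\mu+N^{-1/50}\big).$$

Thus the mean overlap is the only feature of the population that matters for growth. The next theorem determines the growth rate outside a narrow range of mutation rates.

**Theorem 2.** *Assume (2) and fix $\varepsilon\in(0,1)$.*

*(a) If $\mu\ge N^{-1+\varepsilon}$, then $|G_S-\Lambda|\le C(\mu+N^{-c})$.*

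*(b) If $\mu\le N^{-1-\varepsilon}$, then $|G_S|\le CN^{-c}$.*

*(c) If $\mu=0$ and the founders are independent and uniform on $\Gamma$, then $|\mathbb E\ln\bar v^t-\Lambda|\le CN^{-c}$ for all $m\le t\le N^{1-\varepsilon}$.*

Part (c) covers the setting of Edhan, Hellman, and Sherill-Rofe: a random initial sample and no mutation.

**3.3. The Size of the Premium.** Individual terms of (1) can be negative. Their sum obeys bounds whose constants do not depend on the environment. Write $V_I(q)=\sum_{d\ge2}V_d(0;q)$ for the epistatic variance and $D(q)=\sum_kV_1(k;q)$ for the long-run additive variance.

**Proposition 2.** *For every environment and every $q\in[0,1]$, we have $D(q)\ge0$ and*

$$\tfrac12D(q)+\tfrac16V_I(q)\ \le\ \Lambda(q)\ \le\ \tfrac12D(q)+\tfrac32V_I(q).$$

*The constants $1/6$ and $3/2$ are best possible. If the landscapes are independent over time, then $\Lambda=\xi_0(1)/2$, and no rule for choosing a population from past information has greater expected growth.*

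Consider the regime of Theorem 2(a), with $N\to\infty$ and $\mu\to0$. Sex then beats the best genotype in hindsight in every epistatic environment of Definition 1, whether the fluctuations are fast or slow. When the landscapes are independent over time, sex is asymptotically log-optimal in the sense of Kelly (1956).

## 4. FINITE ASEXUALLY REPRODUCING POPULATIONS

An asexual lineage keeps nearly the same genotype for about $1/\mu$ generations. Over a long stretch of time, the best of $N$ lineages gains little per generation over a typical one.

**Theorem 3.** *If $\ell\ge\ln N$, then for every mutation rate*

$$G_A\le C\Big((\mu\ln N)^{1/3}+\sqrt{\ln N/\ell}\Big).$$

*If $\mu=0$, then also $T^{-1}\sum_{t<T}\mathbb E\ln\bar v^t\le C\sqrt{\ln N/T}$ for every $T$.*

As $\mu\to0$ with a sufficiently long genome, sex earns the full premium with $\mu^{-1-\varepsilon}$ individuals. When $\Lambda>0$, asex needs a population exponential in $1/\mu$ to earn any fixed fraction of it.

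## 5. WHY SEX

**5.1. Paying the Twofold Cost.** An asexual population could try to diversify by mutating rapidly, but mutation also damages the conserved part of the genome. Add, therefore, $\ell_0$ essential sites at which any mutation kills the zygote. This leaves the dynamics of the survivors unchanged and multiplies growth by $(1-\mu)^{\ell_0}$. Also give asexual individuals twice as many offspring. The net growth rates are

$$\widehat G_S(\mu)=G_S+\ell_0\ln(1-\mu),\qquad \widehat G_A(\mu)=\ln2+G_A+\ell_0\ln(1-\mu).$$

**Theorem 4.** *Fix the array $(a_{p,k})$ and $\varepsilon>0$, and let $\ell_0\to\infty$. Let the sexual population have size $N\ge\ell_0^{1+\varepsilon}$ and mutation rate $\mu_S=\ell_0^{-1-\varepsilon/2}$, and assume (2). Let the asexual population have any size $N_A\ge2$ with $\ln N_A=o(\ell_0)$. Then*

$$\widehat G_S(\mu_S)-\sup_{0\le\mu\le1/2}\widehat G_A(\mu)\ \longrightarrow\ \Lambda-\ln2 .$$

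This sexual population therefore wins against every asexual mutation rate if $\Lambda>\ln2$, and loses to the best one if $\Lambda<\ln2$. By Proposition 2, an epistatic variance above $6\ln2$ suffices whatever the autocorrelation.

Persistent selection needs much less variance. If $a_{1,k}=\sigma/\sqrt{m+1}$ and there is no epistasis, then $\Lambda=(m+1)\sigma^2/2$. A variance of $0.01$ pays for males once $m+1\ge140$.

**5.2. Conclusion.** The results support the thesis that sex succeeds by resampling genotype space, and they identify the return on resampling as the premium (1). It can be earned indefinitely where no genotype is superior, and it can exceed the twofold cost.

The theorems are asymptotic. They assume a symmetric Gaussian environment and a genome that is long relative to the population. They compare the growth of populations, and do not treat modifiers that change the rate of recombination within a population.

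## 6. POSSIBLE DIRECTIONS FOR FURTHER RESEARCH

1. Find the limiting overlap when $N\mu$ is held constant. Theorem 1 would then give the growth rate in that case too.
2. Weaken (2) so as to allow more individuals than loci.
3. Allow linkage, diploidy, or a landscape with a permanent component.
4. Determine the fate of a recombination modifier in these environments.

## 7. APPENDIX

We borrow several general techniques: comparing a pedigree with a tree (Rabani, Rabinovich, and Sinclair (1998)), sequential Gaussian conditioning (Bolthausen (2014)), Gaussian interpolation (Talagrand (2011)), and the unbiasedness of products of mean weights in particle systems (Del Moral (2004)).

**7.1. A Bound Valid in Every State.**

**Lemma 1.** *Under either mode of reproduction, generation $r$ is contained in a random list of at most $N^C$ genotypes that is independent of $(W_{p,\tau})_{\tau\ge r-m}$. Consequently, for each $p$ and $\tau\ge r-m$, the quantity*

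$$\max_{i_1,\dots,i_p}\big|\langle W_{p,\tau},x^r_{i_1}\otimes\dots\otimes x^r_{i_p}\rangle\big|\tag{3}$$

*has second moment at most $C\ln N$, and is at most $C\sqrt{\ln N}$ with probability at least $1-N^{-4}$. In particular $\mathbb E(\ln\bar v^r)^2\le C\ln N$.*

*Proof.* Toss in advance the inheritance and mutation coins of every individual. These coins and generation $r_0=\max(r-m,0)$ are jointly independent of the stated tensors. They determine a member of generation $r$ once its pedigree back to $r_0$ is specified, and there are at most $N^{2^{m+1}}$ such pedigrees. This gives the list. Given the list, (3) is bounded by the largest absolute value of $N^C$ standard normal variables. ■

In Sections 7.2–7.4, reproduction is sexual, (2) holds, and $N$ is large. Fix $\delta\in(0,1/50]$ and put $\rho=1-2\mu$ and $w=\lfloor\delta\log_2N\rfloor$.

**7.2. The Pedigree Under Selection.** A *window* is an interval $[s,t]$ with $0\le s\le t\le s+2w$. Fix one. Let $U_r$ be the span of the genotypes of generations $\max(s-m,0),\dots,r$. Let $\mathcal G_r$ be the $\sigma$-field generated by

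- the genotypes and pedigree up to generation $r$;
- the tensors $W_{p,\tau}$ with $\tau<s-m$;
- the projections onto $U_r^{\otimes p}$ of the tensors $W_{p,\tau}$ with $\tau\ge s-m$.

Given $\mathcal G_r$, the components of the latter tensors orthogonal to $U_r^{\otimes p}$ are independent standard Gaussians. This remains true if we also condition on the parents and genotypes of generation $r+1$. Indeed, the first claim holds at $r=\max(s-m,0)$ by independence. The next generation depends on the environment only through the values $H_r(x_i^r)$, which are $\mathcal G_r$-measurable. Both claims follow by induction.

For $s\le r\le t$, let $A_r\in\mathcal G_r$ be the following event: for all $p$ and $r-m\le\tau\le t$, the quantity (3) is at most $C\sqrt{\ln N}$, and the projection of $W_{p,\tau}$ onto $U_r^{\otimes p}$ has norm at most $N^{P+2}$. The expected squared norm is $\mathbb E(\dim U_r)^p\le(CN\ln N)^P$. With Lemma 1 this gives $\mathbb P(A_r^c)\le N^{-3}$.

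Write child $i$ of generation $r+1$, whose parents have genotypes $x$ and $y$, as $\rho(x+y)/2+e_i$. Given $\mathcal G_r$ and the parents, all coordinates of all the $e_i$ are independent and centred, with variance at most $1/\ell$. Let $\Pi$ be the projection onto $U_r$, put $\eta=N^{-P-6}$, and define

$$O_{r+1}=\{\,|\Pi e_i|\le\eta\ \text{ and }\ |e_i\cdot e_j|\le\eta\ \text{ for all }i\ne j\,\}.$$

By Markov's inequality and (2), the conditional probability that $O_{r+1}$ fails is at most $(N\dim U_r+N^2)/(\ell\eta^2)\le N^{-4}$.

*Tree weights.* For $s\le r\le t$, take a forest of one or two complete binary trees of height $t-r$. It has $n_r\le2N^{2\delta}$ leaves. Label the leaves by a tuple $\mathbf i$ of members of generation $r$, with repetitions allowed. A vertex $u$ at height $h(u)$ represents a possible individual of generation $r+h(u)$, whose parents are the two vertices just below it.

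Let $x_u$ be $(\rho/2)^{h(u)}$ times the sum of the genotypes at the leaves below $u$. If $v=u$ or $v$ lies below $u$, put

$$R_{uv}=R_{vu}=x_u\cdot x_v+(\rho/2)^{h(u)-h(v)}(1-|x_v|^2).$$

For all other pairs put $R_{uv}=x_u\cdot x_v$. With $\xi_{uv}=\xi_{h(u)-h(v)}$, define

$$\ln F_r(\mathbf i)=\sum_uH_{r+h(u)}(x_u)+\frac12\sum_{u,v}\big[\xi_{uv}(R_{uv})-\xi_{uv}(x_u\cdot x_v)\big].\tag{4}$$

Define $f_r$ in the same way, but omit the leaves from the first sum. Pairs involving a leaf contribute nothing to the second sum.

Let $S_r$ be the average of $F_r$ over all tuples, and let $\nu_r$ be the probability measure proportional to $F_r$. These objects are $\mathcal G_r$-measurable. For two trees they are products of the one-tree objects. For one tree, $S_t=\bar v^t$ and $\nu_t=\pi^t$. If $\mathbf j$ is a tuple from generation $r+1$, then $\operatorname{par}\mathbf j$ denotes the tuple of its parents, which is twice as long.

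**Lemma 2.** *There is $B=e^{C\sqrt{\ln N}}$ such that the following hold on $A_r$.*

*(a) Changing one entry of $\mathbf i$ changes $F_r(\mathbf i)$ and $f_r(\mathbf i)$ by a factor of at most $B$. Also $B^{-1}\le N\pi_i^r\le B$.*

*(b) Let $r<t$, and let $\mathbb E'$ denote expectation given $\mathcal G_r$ and the parents and genotypes of generation $r+1$. Let $\mathbf j,\mathbf j'$ be injective tuples from generation $r+1$ with $b$ members in common. On $O_{r+1}$,*

$$\mathbb E'F_{r+1}(\mathbf j)=(1+O(N^{-2}))\,f_r(\operatorname{par}\mathbf j),$$

$$\mathbb E'F_{r+1}(\mathbf j)F_{r+1}(\mathbf j')\le(1+O(N^{-2}))\,e^{Cb}f_r(\operatorname{par}\mathbf j)f_r(\operatorname{par}\mathbf j').$$

*Proof.* (a) Changing a leaf from $x$ to $x'$ alters one vector $x_u$ at each height $h$, by $(\rho/2)^h(x'-x)$. Each $x_u$ is $\rho^h$ times a convex combination of members of generation $r$. By multilinearity and the bound on (3), $H_{r+h}(x_u)$ changes by at most $C2^{-h}\sqrt{\ln N}$.

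In the second sum of (4), a nonzero term involves a vertex $u$ and one of the fewer than $2^{m+1}$ vertices at most $m$ levels below it. The term changes only if $x_u$ is among the altered vectors, and then by at most $C2^{-h(u)}$. Summing over heights proves the first claim. The bound on $\pi^r$ is immediate from (3).

(b) Let $z_u$ be the vectors of the forest over $\mathbf j$, and $x_u$ those of the same vertices in the forest over $\operatorname{par}\mathbf j$. Then $z_u=x_u+e_u$, where $e_u$ is the corresponding weighted sum of the $e_i$.

On $O_{r+1}$ we have $|\Pi e_u|\le\eta$. If $u$ and $v$ have no common leaf, then $|e_u\cdot e_v|\le\eta$. If $v$ is $k\ge0$ levels below $u$, then $e_u\cdot e_v=(\rho/2)^k|e_v|^2+O(\eta)$. Since $|z_v|^2=|x_v|^2+|e_v|^2+O(\eta)$, the value of $R_{uv}$ is the same in the two forests up to $O(\eta)$.

Under $\mathbb E'$, the first sum in $\ln F_{r+1}(\mathbf j)$ is Gaussian. Suppressing time indices, its mean is

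$$\sum_uH(\Pi z_u)=\sum_uH(x_u)+O(n_r\eta N^{P+2}),$$

and its variance is $\sum_{u,v}[\xi_{uv}(z_u\cdot z_v)-\xi_{uv}(\Pi z_u\cdot\Pi z_v)]$. When we add half of this variance to the second sum of (4), the terms $\xi_{uv}(z_u\cdot z_v)$ cancel. Hence $\ln\mathbb E'F_{r+1}(\mathbf j)=\ln f_r(\operatorname{par}\mathbf j)+O(N^{-2})$.

The covariance of the Gaussian sums for $\mathbf j$ and $\mathbf j'$ is at most $C\sum_{u,v}|(I-\Pi)e_u\cdot(I-\Pi)e'_v|$. Since $|(I-\Pi)e_i|\le1$, each common member contributes at most $C\sum_{h,h'\ge0}2^{-h-h'}$. The remaining terms total $O(n_r^2\eta)$. This proves the second inequality. ■

Note that $B=N^{o(1)}$.

*Coincidences.* Let $\mathbf i$ be a tuple of length $n$ from generation $r$. Let $I_r$ be its set of entries, and $I_{r'}$ the set of their ancestors in generation $r'$. Put

$$\chi(\mathbf i)=(n-|I_r|)+\sum_{r'=s}^{r-1}\big(2|I_{r'+1}|-|I_{r'}|\big).$$

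Thus $\chi=0$ exactly when no individual occupies two positions in the pedigree back to generation $s$. For a single individual, $\chi$ is the number of independent cycles in that pedigree.

For injective $\mathbf j$ we have $\chi(\mathbf j)=\chi(\operatorname{par}\mathbf j)$. The sum over $r'$ cannot decrease when $I_r$ is enlarged, because each added individual brings at most two new parents.

Put $\lambda=N^{1-6\delta}$, and let $\operatorname{anc}$ send a tuple to its tuple of ancestors in generation $s$.

**Lemma 3.** *There is an event $\mathcal E\subset\bigcap_{r=s}^tA_r$, with $\mathbb P(\mathcal E^c)\le N^{-1+7\delta}$, on which the one-tree average satisfies*

$$\Big|\ln S_s-\sum_{r=s}^t2^{t-r}\ln\bar v^r\Big|\le2(t-s)N^{-\delta}.\tag{5}$$

*For one or two trees, and every nonnegative $\mathcal G_s$-measurable function $\Phi$ on tuples,*

$$\mathbb E\big[1_{\mathcal E}\,\nu_t(1_{\chi=0}\,\Phi\circ\operatorname{anc})\big]\le2\,\mathbb E\big[1_{A_s}\nu_s(\Phi)\big],\tag{6}$$

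$$\mathbb E\big[1_{\mathcal E}\,\nu_t(\lambda^\chi)\big]\le2.\tag{7}$$

*Proof.* *Step 1: removing repetitions.* On $A_r$, for $\beta\ge1$ and $n=n_r$,

$$\sum_{\mathbf i}F_r(\mathbf i)\beta^{\chi(\mathbf i)}\le\Big(1+\frac{\beta nB}{N-n}\Big)^n\sum_{\mathbf i\text{ injective}}F_r(\mathbf i)\beta^{\chi(\mathbf i)}.\tag{8}$$

To see this, take a tuple whose first repetition occurs at position $l$. Replace that entry by any of the at least $N-n$ individuals absent from the tuple. This lowers $F_r$ by a factor of at most $B$, and lowers $\chi$ by at most one. Each resulting tuple arises at most $n$ times. Thus requiring the first $l$ entries to be distinct, in place of the first $l-1$, costs a factor of at most $1+\beta nB/(N-n)$. Iterating over $l$ gives (8).

*Step 2: concentration.* Take one tree, put $n=n_{r+1}$, and condition on $\mathcal G_r$ within $A_r$. The parents of an injective tuple are independent draws from $\pi^r$, so the mean of $f_r(\operatorname{par}\mathbf j)$ is

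$$M=S_r/(\bar v^r)^{n_r}.$$

Let $X$ be $1_{O_{r+1}}$ times the average of $F_{r+1}$ over injective tuples. By Lemma 2(b), its mean is $(1+O(N^{-2}))M$.

If $\mathbf j$ and $\mathbf j'$ share $b$ members, redraw the $2b$ shared parents in $\operatorname{par}\mathbf j'$. Lemma 2(a) then shows that $f_r(\operatorname{par}\mathbf j)f_r(\operatorname{par}\mathbf j')$ has mean at most $B^{2b}M^2$. For independent uniform injective tuples, $b$ is stochastically dominated by a binomial variable with parameters $n$ and $n/(N-n)$. It follows that

$$\operatorname{Var}X\le Cn^2B^2M^2/N.$$

On $A_{r+1}\cap O_{r+1}$, inequality (8) with $\beta=1$ gives $S_{r+1}=(1+O(n^2B/N))X$. By Chebyshev's inequality,

$$\big|S_{r+1}(\bar v^r)^{n_r}/S_r-1\big|\le N^{-\delta}\tag{9}$$

outside an event of probability $CB^2N^{-1+6\delta}$.

Let $\mathcal E_r\in\mathcal G_r$ be the event that $A_s,\dots,A_r$ and $O_{s+1},\dots,O_r$ hold, and that (9) holds for every step up to generation $r$. Put $\mathcal E=\mathcal E_t$. The probability bound follows by summing over the steps, and (5) follows by telescoping (9).

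*Step 3: comparison.* Take one or two trees, and let $\Phi\ge0$ be $\mathcal G_r$-measurable. Bound the numerator of $\nu_{r+1}$ by Lemma 2(b) and its denominator by (9). This gives

$$\mathbb E\big[1_{\mathcal E_{r+1}}\nu_{r+1}(1_{\text{injective}}\,\Phi\circ\operatorname{par})\mid\mathcal G_r\big]\le(1+3N^{-\delta})\,1_{\mathcal E_r}\nu_r(\Phi).\tag{10}$$

Iterating over at most $2w$ steps proves (6).

For (7), alternate (10), taking $\Phi=\lambda^\chi$, with (8), taking $\beta=\lambda$. The factor in (8) is then at most $1+N^{-\delta}$. Finish with (8) in generation $s$, where $\chi=0$ on injective tuples. ■

**7.3. Mixing of Ancestry.** Let $Q^{t,r}_{ia}$ be the fraction of the $2^{t-r}$ ancestral positions of individual $i$ of generation $t$ that are occupied by individual $a$ of generation $r$. These matrices are stochastic, and $Q^{t,r}=Q^{t,s}Q^{s,r}$. For a function $\varphi$ on a generation, write $\bar\varphi$ for its average and $\|\varphi\|$ for its maximum absolute value.

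**Lemma 4.** *Take at most $2N$ nonnegative functions $\varphi$ on generation $s$, determined by the pedigree up to time $s$. Put $\alpha=2\cdot2^{-w/4}$. With probability at least $1-N^{-1+14\delta}$, all of them satisfy, for every $i$,*

$$B^{-1}\bar\varphi-\alpha\|\varphi\|\ \le\ (Q^{s+2w,s}\varphi)(i)\ \le\ B\bar\varphi+\alpha\|\varphi\|.$$

*Proof.* First use the window $[s,s+w]$ and one tree, with $n=2^w$ leaves. On $A_s$, Lemma 2(a) shows that under $\nu_s$ each entry, given the preceding ones, takes every value with probability between $1/(BN)$ and $B/N$. By the Azuma–Hoeffding inequality, the average of $\varphi$ over the leaves lies in

$$\big[B^{-1}\bar\varphi-n^{-1/4}\|\varphi\|,\ B\bar\varphi+n^{-1/4}\|\varphi\|\big]$$

outside a set of $\nu_s$-measure $2e^{-2\sqrt n}$.

Apply (6) to the indicator of the union of these sets, and recall that $\nu_t(i)\ge1/(BN)$ on $\mathcal E$. With probability at least $1-2N^{-1+7\delta}$, every member $j$ of generation $s+w$ with $\chi(j)=0$ has $(Q^{s+w,s}\varphi)(j)$ in this interval, for every $\varphi$.

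Next use the window $[s,s+2w]$. By (7), the probability that some member of generation $s+2w$ has $\chi\ge2$ is at most $N^{-1+7\delta}+2BN/\lambda^2$.

Suppose that $\chi(i)\le1$. Then at most one of the $n$ ancestral positions of $i$ in generation $s+w$ is occupied by an individual with $\chi>0$. Two such positions would both have to lead to the unique cycle. They would then give two different paths from $i$ to a most recent vertex of that cycle, creating a second cycle. Averaging over the $n$ positions proves the lemma. ■

Let $\kappa^{t,r}$ be the average entry of $Q^{t,r}(Q^{t,r})^{\mathsf T}$. Given the pedigree, it is the probability that two independent random lineages from generation $t$ occupy the same individual in generation $r$. Put $L=\lceil N^\delta\rceil$.

**Lemma 5.** *(a) For all $t\ge r$, $\mathbb E\kappa^{t,r}\le N^{-1+15\delta}$.*

*(b) With probability at least $1-N^{-1+15\delta}$, entries in the same column of $Q^{r+L,r}$ differ by at most $N^{-3}$.*

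*Proof.* Fix $r$, and let $\varphi_a^t$ be column $a$ of $Q^{t,r}$. Its maximum cannot increase with $t$, and its minimum cannot decrease.

(b) Apply Lemma 4 to the functions $\varphi_a^s-\min\varphi_a^s$ and $\max\varphi_a^s-\varphi_a^s$. In $2w$ generations, the range of every column shrinks by a factor of at most $1-1/B+2\alpha\le1-1/(2B)$. Repeat this $\lceil6B\ln N\rceil$ times, which takes fewer than $L$ generations.

(a) Use two trees in a window $[s,t]$ with $s\ge r$. Let $\Phi$ be the average of the entries of $Q^{s,r}(Q^{s,r})^{\mathsf T}$ over pairs of leaves, one from each tree. On $A_s$ we have $\nu_s(\Phi)\le B^2\kappa^{s,r}$. On $\mathcal E$, the uniform measure on pairs from generation $t$ is at most $B^2\nu_t$.

Treat pairs with $\chi=0$ by (6) and the other pairs by (7). This gives

$$\mathbb E\kappa^{t,r}\le2B^4\,\mathbb E\kappa^{s,r}+2B^2/\lambda+N^{-1+7\delta}.$$

Put $J=\lceil5/\delta\rceil$. Since $\kappa^{r,r}=1/N$, iteration yields $\mathbb E\kappa^{t,r}\le N^{-1+8\delta}$ for $t\le r+2wJ$.

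For later times put $Z^t=\sum_a\|\varphi_a^t\|^2$. This is nonincreasing in $t$, starts at $N$, and bounds $\kappa^{t,r}=\sum_a(\bar\varphi_a^t)^2$. Outside an event of probability $JN^{-1+14\delta}$, Lemma 4 gives

$$Z^{s+2w}\le2B^2\kappa^{s,r}+2\alpha^2Z^s\qquad(s=r+2wj,\ 0\le j<J).$$

We have $(2\alpha^2)^JN\le1/N$. So, outside the same event, $\kappa^{t,r}\le2B^2\sum_{j<J}\kappa^{r+2wj,r}+1/N$ for all $t\ge r+2wJ$. Take expectations, using $\kappa^{t,r}\le1$ on the exceptional event. ■

Let $K^t_{ij}=x_i^t\cdot x_j^t$, and put $\Delta^t=N^{-2}\sum_{i,j}|K^t_{ij}-q^t|$.

**Lemma 6.** *(a) For $t\ge L$, $\mathbb E\Delta^t\le CN^{-1+16\delta}$.*

*(b) If $\mu>0$, then $\limsup_t\mathbb Eq^t\le N^{-1+15\delta}/\mu$.*

*(c) $\limsup_t\mathbb E(1-q^t)\le C(N^{1+\delta}\mu+N^{-1+15\delta})$.*

*(d) With independent uniform founders, $\mathbb E(q^t+\Delta^t)\le C(t+1)N^{-1+15\delta}$.*

*Proof.* Given the parents, the overlap of two distinct children has variance at most $1/\ell$. Its mean is the corresponding entry of $\rho^2Q^{t+1,t}K^t(Q^{t+1,t})^{\mathsf T}$. The diagonal entries of that matrix lie in $[0,1]$. Iterating,

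$$K^t=\rho^{2(t-s)}Q^{t,s}K^s(Q^{t,s})^{\mathsf T}+\sum_{r=s+1}^t\rho^{2(t-r)}Q^{t,r}(D^r+Y^r)(Q^{t,r})^{\mathsf T}.\tag{11}$$

Here $D^r$ is diagonal with entries in $[0,1]$, and the largest absolute entry of $Y^r$ has mean at most $N/\sqrt\ell\le N^{-4}$. By Lemma 5(a), the average absolute entry of the $r$th summand has mean at most $2\rho^{2(t-r)}N^{-1+15\delta}$.

For (a), take $s=t-L$. On the event of Lemma 5(b), the entries of the first term of (11) differ by at most $2N^{-2}$. The sum contributes at most $2LN^{-1+15\delta}$ in mean.

For (b), take $s=0$ and use $1-\rho^2\ge2\mu$.

For (d), take $s=0$ and note that $K^0=I+Y^0$, with the same bound on $Y^0$.

For (c), let $g^t=\max_{i,j}(1-K^t_{ij})\in[0,2]$ and $Q=Q^{s+L,s}$. Since $K^s_{aa}=1$,

$$1-(QK^sQ^{\mathsf T})_{ij}\le g^s\big(1-(QQ^{\mathsf T})_{ij}\big).$$

On the event of Lemma 5(b), every entry of $QQ^{\mathsf T}$ is at least $1/(2N)$. The terms of (11) involving $D^r$ have nonnegative entries, and $1-\rho^{2L}\le4L\mu$. Therefore

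$$\mathbb Eg^{s+L}\le\mathbb Eg^s-\frac{\mathbb Eg^s-2N^{-1+15\delta}}{2N}+L(4\mu+N^{-4}).$$

Iterate this inequality and use $1-q^t\le g^t$. ■

**7.4. Computing the Premium.**

**Lemma 7.** *For $s\ge0$ and $t=s+m$,*

$$\big|\mathbb E\ln\bar v^t-\mathbb E\Lambda(q^s)\big|\le C(\mu+N^{-\delta})+B^C\,\mathbb E\Delta^s.$$

*Proof.* Let $S$ and $S'$ be the one-tree averages $S_s$ for the windows $[s,t]$ and $[s,t-1]$. By (5), $\ln\bar v^t=\ln S-2\ln S'+O(N^{-\delta})$ outside an event of probability $2N^{-1+7\delta}$. By Lemma 1, all three logarithms have second moment $O(\ln N)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\ln\bar v^t=\mathbb E[\ln S-2\ln S']+O(N^{-\delta}).$$

Call the tensors $W_{p,\tau}$ with $\tau\ge s$ *new*. They are independent of generation $s$ and the other tensors taken together. Multiply them by $\sqrt\theta$, $0\le\theta\le1$, in the first sum of (4), leaving the second sum unchanged. This defines $S(\theta)$, $S'(\theta)$ and corresponding measures on tuples. Gaussian integration by parts gives

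$$\frac{d}{d\theta}\mathbb E\ln S(\theta)=\frac12\,\mathbb E\Big\langle\sum_{u,v}\big[\tilde\xi_{uv}(x_u\cdot x_v)-\tilde\xi_{uv}(x_u\cdot x'_v)\big]\Big\rangle_\theta,\tag{12}$$

and likewise for $S'$. Here $x$ and $x'$ come from two independent tuples drawn from the measure at $\theta$, and $\tilde\xi_{uv}$ is the part of $\xi_{uv}$ due to new tensors. It depends only on the heights of $u$ and $v$. It equals $\xi_{uv}$ if either vertex has height $m$, because $H_t$ involves only new tensors.

The trees now have a bounded number of leaves. On $A_s$, all these measures therefore have density at most $B^C$ with respect to the uniform measure, uniformly in $\theta$. In any fixed Lipschitz function of $\rho$ and the overlaps, we may thus replace $\rho$ by $1$ and the overlap of every two different leaf positions by $q=q^s$. The expected absolute error is at most $C(\mu+N^{-3})+B^C\mathbb E\Delta^s$.

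After this replacement, $x_u\cdot x'_v=q$ for all $u,v$, and $x_u\cdot x_v=q$ when $u$ and $v$ have no common leaf. If $v$ is $k\ge0$ levels below $u$, then $x_u\cdot x_v=q+(1-q)2^{-h(u)}$, and so

$$R_{uv}=q+(1-q)2^{-k}.$$

Let $\sum^*$ run over the ordered pairs that include the root of the taller tree. Subtract twice the identity (12) for $S'$ from the identity for $S$. Pairs within one of the two subtrees of the root cancel, and pairs across the two subtrees contribute zero. Up to the stated error, the derivative of $\mathbb E[\ln S(\theta)-2\ln S'(\theta)]$ is therefore

$$\tfrac12\,\mathbb E\sum\nolimits^*\big[\xi_{uv}(x_u\cdot x_v)-\xi_{uv}(q)\big].$$

At $\theta=0$ the term $H_t$ vanishes. Thus $S(0)/S'(0)^2$ is the average, over two independent subtrees, of the exponential of the starred terms of the second sum in (4). These terms are bounded. So, up to the same error, the value at $\theta=0$ is

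$$\tfrac12\,\mathbb E\sum\nolimits^*\big[\xi_{uv}(R_{uv})-\xi_{uv}(x_u\cdot x_v)\big].$$

Integrate over $\theta$ and add. Since $2^k$ vertices lie $k$ levels below the root, the result is the expectation of

$$\frac12\sum_{k=-m}^m2^{|k|}\Big[\xi_k\big(q+(1-q)2^{-|k|}\big)-\xi_k(q)\Big].$$

By the binomial theorem this equals $\Lambda(q)$. ■

**7.5. Proofs of Propositions and Theorems.**

**Proof of Proposition 1.** For each of the finitely many $x\in\Gamma$, the sequence $H_t(x)$ is stationary, centred and $m$-dependent. The last assertion follows from the strong law.

If $\mu=0$, then in each generation the probability that all parental choices fall on one individual is at least $N^{-2N}$. The population therefore becomes monomorphic almost surely, and the limit is $0$.

If $\mu>0$, generation $t$ together with $(W_{p,\tau})_{t-m\le\tau\le t}$ is a Markov chain. The tensors are renewed in $m+1$ steps. Given the environment and the previous generation, any prescribed population has probability at least $\mu^{N\ell}$. Doeblin's condition holds, and the ergodic theorem applies.

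In both cases Lemma 1 supplies uniform integrability, and hence convergence in mean. ■

**Proof of Theorem 1.** For large $N$, combine Lemmas 6(a) and 7 with $\delta=1/50$. Bounded $N$ is covered by Lemma 1 after enlarging $C$. ■

**Proof of Theorem 2.** Again we may assume that $N$ is large. Take $\delta=\varepsilon/50$. The function $\Lambda(\cdot)$ is Lipschitz, and $\Lambda(1)=0$. Parts (a) and (b) follow from Proposition 1, Theorem 1, and Lemma 6(b) and 6(c) respectively. Part (c) follows from Lemmas 6(d) and 7. ■

**Proof of Proposition 2.** The function $\widehat V_d(\omega)=\sum_kV_d(k;q)e^{ik\omega}$ is a nonnegative combination of the functions $|\sum_ja_{p,j}e^{ij\omega}|^2$. In particular $D(q)=\widehat V_1(0)\ge0$. For $d\ge2$ and $z=2^{1-d}\le1/2$,

$$\sum_kz^{|k|}V_d(k;q)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-z^2}{1-2z\cos\omega+z^2}\,\widehat V_d(\omega)\,d\omega.$$

The fraction lies in $[1/3,3]$, and the average of $\widehat V_d$ is $V_d(0;q)$. This proves the bounds.

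For sharpness, take $q=0$ and only $p=2$, with $a_{2,j}=(\mp1)^j/\sqrt{m+1}$. Then $V_I(0)=1$. As $m\to\infty$, $\Lambda$ tends to $\frac12\sum_k(\mp1/2)^{|k|}$, which is $1/6$ or $3/2$.

If the landscapes are independent over time, only $k=0$ contributes to (1). A population chosen independently of $H_t$ satisfies $\mathbb E\ln\bar v^t\le\ln\mathbb E\bar v^t=\xi_0(1)/2$ by Jensen's inequality. ■

**Proof of Theorem 3.** Consider generations $s,\dots,s+T-1$. Let $(y_t)$ start at $y_s=x$ and evolve by mutation alone. Put $Y(x)=\mathbb E_y\exp\sum_tH_t(y_t)$, where the expectation is over this path only. Backward induction on $t$ gives

$$\mathbb E\Big[\prod_t\bar v^t\ \Big|\ \text{environment, generation }s\Big]=\frac1N\sum_iY(x_i^s).$$

By Jensen's inequality, $\sum_t\mathbb E\ln\bar v^t\le\mathbb E\max_x\ln Y(x)$, where $x$ runs over the list of Lemma 1. That list is independent of $(H_t)_{t\ge s}$.

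Write $Y(x)=Y'(x)\exp\sum_tH_t(x)$. The variance of $\sum_tH_t(x)$ is at most $CT$, so its expected maximum over the list is at most $C\sqrt{T\ln N}$. If $\mu=0$, then $Y'=1$, which proves both assertions in that case.

In general, given the path, $\sum_t(H_t(y_t)-H_t(x))$ is a centred Gaussian. By $m$-dependence its variance is at most

$$C\sum_t(1-x\cdot y_t)\le CT\min(1,Z/\ell),$$

where $Z$ is the number of mutations along the path. The variable $Z$ is binomial, with at most $\ell T$ trials and success probability $\mu$. For $T\le\ell$ it follows that $\mathbb EY'(x)\le\exp(CT\min(1,\mu T))$.

Bounding the maximum of $Y'$ by its sum over the list, and averaging over consecutive blocks, gives

$$G_A\le C\Big(\sqrt{\frac{\ln N}{T}}+\frac{\ln N}T+\min(1,\mu T)\Big).$$

If $\mu\ln N\ge1$, take $T=\lceil\ln N\rceil$. Otherwise take $T=\min\big(\ell,\lceil(\ln N)^{1/3}\mu^{-2/3}\rceil\big)$, which is at least $\ln N$. ■

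**Proof of Theorem 4.** We have $\ell_0\mu_S\to0$ and $\mu_S\ge N^{-1+\varepsilon'}$, where $\varepsilon'=\varepsilon/(2+2\varepsilon)$. Theorem 2(a) gives $\widehat G_S(\mu_S)\to\Lambda$.

By Proposition 1, $\widehat G_A(0)=\ln2$. By Theorem 3 and $\ell\ge\ell_0$, every $\mu$ satisfies

$$\widehat G_A(\mu)-\ln2\le C(\mu\ln N_A)^{1/3}-\ell_0\mu+C\sqrt{\ln N_A/\ell}\le C\sqrt{\ln N_A/\ell_0}.$$

The right-hand side tends to $0$. ■
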